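# A short convergence proof for the improved Dai–Kou conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Liu and Dai (Comput. Optim. Appl., 2020) proved that their improved Dai–Kou conjugate gradient algorithm satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the gradient is Lipschitz continuous and a suitable level set is bounded. Their proof follows Gilbert and Nocedal and Hager and Zhang: it controls the rotation of the search directions and then estimates products of conjugate parameters over long blocks of iterations. We give a shorter, self-contained proof under the same assumptions. If the gradients stay away from zero, an exponentially weighted length of the search direction is at least halved at every iteration, up to an additive constant. The directions are therefore bounded, and the theorem follows from the line search conditions. The proof does not rely on restarts.

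**Keywords** Conjugate gradient algorithm · Global convergence · Potential function · Improved Wolfe line search · Quasi-Newton method

**Mathematics Subject Classification** 90C06 · 90C26 · 65K05

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is a smooth, possibly nonconvex function with gradient $g$. For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean.

A conjugate gradient (CG) algorithm sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$. Following work of Hager and Zhang [1], Dai and Kou [2] proposed the parameter

$$\beta_k^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2}{d_k^Ty_k}\,\frac{g_{k+1}^Td_k}{d_k^Ty_k} \tag{1}$$

and the improved Wolfe line search

$$f_{k+1}\le f_k+\min\{\epsilon|f_k|,\ \delta\alpha_kg_k^Td_k+\bar\eta_k\}, \tag{2}$$

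$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

Here $\epsilon>0$, $0<\delta<\sigma<1$, and $\{\bar\eta_k\}$ is positive and summable. Motivated by the limited memory CG method [3], Liu, Liu and Dai [4] combined a truncated form of (1) with quasi-Newton iterations in a small subspace. Their main result [4, Theorem 3.1] is that $\liminf\|g_k\|=0$ if $g$ is Lipschitz continuous and a level set of $f$ is bounded.

The difficulty in such a theorem is to bound $\|d_k\|$ when the gradients stay away from zero, because $\beta_k$ may exceed one. The standard argument is due to Gilbert and Nocedal [5], and their framework is still in use [6, 7]. The shortest version known to us is that of Hager and Zhang [1, Theorem 3.2], which is the one followed in [4]. After bounding $\beta_k$, it proceeds in three stages:

(i) It shows that $\sum_k\|u_{k+1}-u_k\|^2<\infty$, where $u_k=d_k/\|d_k\|$.

(ii) It chooses a block length and a starting index, and bounds the distance travelled in every later block of iterations.

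(iii) It unrolls the recursion for $\|d_k\|^2$ and estimates the resulting products block by block.

In this paper all three stages are replaced by one inequality between consecutive iterations. We measure the search direction by

$$\varphi(x,d)=\|d\|\exp\left(-C\,\frac{x^Td}{\|d\|}\right).$$

A step of length $\|s_k\|$ along $d_k$ multiplies $\varphi$ by exactly $e^{-C\|s_k\|}$, while the conjugate parameter multiplies it by at most $C\|s_k\|$. The product of these factors is below $1/2$, however long the step is. We also replace the two eigenvalue recursions in [4, Lemma 3.1] by a compactness argument.

The underlying geometric fact, that a bounded sequence cannot travel far in a nearly constant direction, is the idea of Gilbert and Nocedal [5]. The descent estimate, the bound on $\beta_k$ and the separate treatment of its negative values follow [1, 2]. The closing line search estimate is Zoutendijk's [8]. Potential functions of a different kind have been used for CG on convex quadratics [9]. To our knowledge, the use of $\varphi$ is new. No result from these papers is assumed in our proof.

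Section 2 recalls the algorithm, Sect. 3 contains the proof, and Sect. 4 concludes.

## 2 The improved Dai–Kou CG algorithm

The algorithm of [4] has two kinds of iterations. Its parameters include $\eta\in[0,1)$, $0<\tilde\eta_0<\tilde\eta_1<1$, $\upsilon>0$, $0<r_1\le r_2$, a memory $m$, and $l=\max\{m^2,45\}$.

### 2.1 Standard CG iteration

The direction is either a restart, $d_{k+1}=-g_{k+1}$, or

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\max\left\{\beta_k^{DK},\ -\eta\frac{|g_{k+1}^Td_k|}{\|d_k\|^2}\right\}. \tag{4}$$

### 2.2 Subspace iteration

Let the columns of $Z\in\mathbb R^{n\times m}$ be an orthonormal basis of the current subspace, which is spanned by $m$ earlier directions. The direction is

$$d_{k+1}=-Z\hat B^{-1}Z^Tg_{k+1}. \tag{5}$$

The algorithm enters the subspace when $\|Z^Tg\|^2\ge(1-\tilde\eta_0^2)\|g\|^2$ and leaves it when $\|Z^Tg\|^2\le(1-\tilde\eta_1^2)\|g\|^2$. As in the analysis of [4], these tests refer to the gradient from which the next direction is computed. Hence, whenever (5) is used,

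$$\|Z^Tg_{k+1}\|^2\ge(1-\tilde\eta_1^2)\|g_{k+1}\|^2. \tag{6}$$

The matrix $\hat B$ is obtained from the $m\times m$ identity by at most $l$ BFGS updates $B\mapsto U(B,\hat s_j,\theta_j\hat y_j)$, where

$$U(B,p,q)=B-\frac{Bpp^TB}{p^TBp}+\frac{qq^T}{p^Tq}.$$

Here $\hat s_j$ and $\hat y_j$ are the coordinates of the projections of $s_j$ and $y_j$ onto the subspace, which contains $s_j$. The factor $\theta_j$ comes from a modified secant equation and is clipped to $[r_1,r_2]$. An update is made only if $\hat s_j^T\hat y_j/\|\hat s_j\|^2\ge\upsilon$; otherwise the matrix is reset to the identity. Thus every update satisfies

$$\|\hat s_j\|=\|s_j\|>0,\qquad \|\hat y_j\|\le\|y_j\|,\qquad \hat s_j^T\hat y_j\ge\upsilon\|\hat s_j\|^2,\qquad r_1\le\theta_j\le r_2. \tag{7}$$

### 2.3 Description of the algorithm

The restart rule, the initial trial stepsize and the formula for $\theta_j$ play no part in the proof, so we leave them arbitrary. Every run of the algorithm of [4] is then a run of the following scheme.

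**Algorithm 1**

- **Step 0** Choose $x_0$. Set $d_0=-g_0$ and $k=0$. If $g_0=0$, stop.
- **Step 1** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2) and (3).
- **Step 2** If $g_{k+1}=0$, stop.
- **Step 3** Take $d_{k+1}=-g_{k+1}$, or use (4), or use (5) subject to (6) and (7).
- **Step 4** Increase $k$ by one and return to Step 1.

In practice one stops when $\|g_k\|_\infty$ falls below a positive tolerance. Under the assumptions below, Theorem 3.1 shows that this happens after finitely many iterations.

## 3 Convergence analysis

Our hypotheses are those of [4].

**Assumption 3.1** (i) $f$ is continuously differentiable on $\mathbb R^n$. (ii) The set $\mathcal L=\{x: f(x)\le f_0+\sum_{k\ge0}\bar\eta_k\}$ is bounded. (iii) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

The first two lemmas give the routine properties of the search directions.

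**Lemma 3.1** *Under Assumption 3.1, there is $\kappa\ge1$ such that every matrix $\hat B$ in (5) is symmetric with eigenvalues in $[1/\kappa,\kappa]$.*

*Proof* The update $U$ is unchanged when $p$ and $q$ are divided by the same positive number. Dividing by $\|\hat s_j\|$ and using (7), we may assume that each update uses a pair from the compact set

$$Q=\{(p,q):\ \|p\|=1,\ \|q\|\le r_2L,\ p^Tq\ge r_1\upsilon\}.$$

Let $B$ be symmetric positive definite, $(p,q)\in Q$ and $z\ne0$. Then

$$z^TU(B,p,q)z=\left(z^TBz-\frac{(z^TBp)^2}{p^TBp}\right)+\frac{(q^Tz)^2}{p^Tq}>0.$$

Indeed, by the Cauchy–Schwarz inequality the bracket is positive unless $z$ is parallel to $p$, in which case the bracket is zero and the last term is positive. Since $U$ is continuous at such arguments, induction on $j$ shows that the matrices reachable from the identity in at most $j$ updates form a compact set of symmetric positive definite matrices. Take $j=l$. □

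**Lemma 3.2** *Under Assumption 3.1, let $c=\min\{3/4,\ 1-\eta,\ (1-\tilde\eta_1^2)/\kappa\}$. Then every iteration of Algorithm 1 satisfies*

$$-g_k^Td_k\ge c\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0. \tag{8}$$

*Proof* The second assertion follows from the first and (3). The first is clear for $d_0$ and for restarts, and for (5) it follows from Lemma 3.1 and (6). For (4), assume inductively that (8) holds at $k$, and put $t_k=g_{k+1}^Td_k/d_k^Ty_k$. Then

$$\beta_k^{DK}g_{k+1}^Td_k=t_kg_{k+1}^Ty_k-t_k^2\|y_k\|^2=\tfrac14\|g_{k+1}\|^2-\left\|\tfrac12g_{k+1}-t_ky_k\right\|^2\le\tfrac14\|g_{k+1}\|^2.$$

If $\beta_k$ takes the other value in (4), then $\beta_kg_{k+1}^Td_k\le\eta\|g_{k+1}\|^2$. In both cases $-g_{k+1}^Td_{k+1}\ge c\|g_{k+1}\|^2$. □

The next lemma replaces stages (i)–(iii) of the earlier proofs. It does not involve $f$.

**Lemma 3.3** *Let $C,M,R>0$. Suppose that $s_k=x_{k+1}-x_k$ is a positive multiple of $d_k\neq0$, that $\|x_k\|\le R$ and $\|d_0\|\le M$, and that*

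$$d_{k+1}=b_kd_k+v_k,\qquad 0\le b_k\le C\|s_k\|,\qquad \|v_k\|\le M$$

*for all $k$. Then $\|d_k\|\le D:=2M(1+CR)e^{2CR}$ for all $k$.*

*Proof* For $\|x\|\le R$, define $\varphi(x,0)=0$ and

$$\varphi(x,d)=\|d\|\,e^{-Cx^Tu},\qquad u=d/\|d\|,\quad d\ne0.$$

This function is continuous and positively homogeneous in $d$. For $d\neq0$ its gradient is

$$\nabla_d\varphi(x,d)=e^{-Cx^Tu}\Big(u-C\big(x-(x^Tu)u\big)\Big),$$

which has norm at most $K=(1+CR)e^{CR}$. Hence $\varphi(x,\cdot)$ is $K$-Lipschitz on $\mathbb R^n$ (a segment through the origin is split there).

Put $\varphi_k=\varphi(x_k,d_k)$. Since $s_k^Td_k/\|d_k\|=\|s_k\|$, we have $\varphi(x_{k+1},d_k)=e^{-C\|s_k\|}\varphi_k$. Using $te^{-t}\le1/2$, we obtain

$$\varphi_{k+1}\le\varphi(x_{k+1},b_kd_k)+KM=b_ke^{-C\|s_k\|}\varphi_k+KM\le\tfrac12\varphi_k+KM. \tag{9}$$

As $\varphi_0\le KM$, induction gives $\varphi_k\le2KM$. Therefore $\|d_k\|\le e^{CR}\varphi_k\le D$. □

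We can now prove the theorem of Liu, Liu and Dai.

**Theorem 3.1** *Under Assumption 3.1, Algorithm 1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Otherwise the sequence is infinite and there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. By (2) and (8), $f_{k+1}\le f_k+\bar\eta_k$, so the iterates lie in the compact set $\mathcal L$. Choose $R,\Gamma>0$ such that $\|x\|\le R$ and $\|g(x)\|\le\Gamma$ on $\mathcal L$. From (8) and (3),

$$d_k^Ty_k\ge\omega:=(1-\sigma)c\gamma^2,\qquad -t_k=\frac{-g_{k+1}^Td_k}{d_k^Ty_k}\le\frac{\sigma}{1-\sigma}.$$

Since $\|y_k\|\le2\Gamma$ and $\|y_k\|\le L\|s_k\|$, it follows that

$$\beta_k^{DK}=\frac{g_{k+1}^Ty_k-t_k\|y_k\|^2}{d_k^Ty_k}\le\frac1\omega\left(\Gamma+\frac{2\sigma\Gamma}{1-\sigma}\right)L\|s_k\|=:C\|s_k\|.$$

We apply Lemma 3.3 with $M=\max\{2,\kappa\}\Gamma$.

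- If (4) is used with $\beta_k>0$, then $\beta_k=\beta_k^{DK}$. Take $b_k=\beta_k$ and $v_k=-g_{k+1}$.
- In every other case take $b_k=0$ and $v_k=d_{k+1}$. Its norm is at most $\Gamma$ for a restart, $(1+\eta)\Gamma$ for (4) with $\beta_k\le0$, and $\kappa\Gamma$ for (5).

Thus $\|d_k\|\le D$ for all $k$, and so $\omega\le d_k^Ty_k\le L\alpha_kD^2$. Inserting this lower bound on $\alpha_k$ into (2) and using (8) gives

$$f_{k+1}\le f_k-\frac{\delta c\gamma^2\omega}{LD^2}+\bar\eta_k. \tag{10}$$

Since $\sum_k\bar\eta_k<\infty$, we get $f_k\to-\infty$. This is impossible on the compact set $\mathcal L$. □

**Remark 1** A CG algorithm that restarts infinitely often has a well-known easier analysis, but that shortcut does not cover the algorithm as stated in [4]. Its restart counter advances in both kinds of iterations, and is tested for equality with its limit only in standard CG iterations. It can therefore pass the limit during a subspace phase. The proof above is valid for any restart rule, including none.

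**Remark 2** The proof also counts iterations. Under Assumption 3.1, suppose that $\|g_k\|\ge\gamma$ for $0\le k\le N$. The induction in Lemma 3.3 applies up to index $N$, and summing (10) gives

$$N\le\frac{LD^2}{\delta(1-\sigma)c^2\gamma^4}\left(f_0-\min_{\mathcal L}f+\sum_{k\ge0}\bar\eta_k\right).$$

For a fixed problem and fixed parameters this is $\exp(O(\gamma^{-2}))$ as $\gamma\to0$. We do not claim that this bound is sharp.

**Remark 3** The upper bound on $b_k$ enters Lemma 3.3 only through $b_ke^{-C\|s_k\|}\le1/2$. Property (∗) of [5] provides constants $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ always, and $|\beta_k|\le1/(2b)$ when $\|s_k\|\le\lambda$. These give $|\beta_k|e^{-C\|s_k\|}\le1/2$ with $C=\ln(2b)/\lambda$. So, for nonnegative parameters with these two bounds and for bounded iterates and gradients, (9) also replaces the block argument in [5].

## 4 Conclusions

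We have reproved the global convergence theorem for the improved Dai–Kou CG algorithm under its original assumptions, a Lipschitz continuous gradient and a bounded level set. The one-step inequality (9) bounds the search directions directly. The summability of the changes in direction, the blocks of iterations and the product estimates are no longer needed.
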